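# A Short Proof of the Balancing Set Characterization of Bipartite Consensus on Signed Matrix-Weighted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected signed network with scalar weights reaches bipartite consensus exactly when it is structurally balanced. For undirected networks with positive or negative semi-definite matrix weights, Wang, Pan, Shao, Li and Xi replaced balance by the non-trivial balancing set. They showed that bipartite consensus requires a unique such set, whose null space contains the agents' steady states, and that this condition is also sufficient when there is a spanning tree of definite edges. We give a short, self-contained proof, which reduces both statements to one inclusion for the Laplacian null space. Bipartite consensus is understood for almost every initial state, which is equivalent to the criterion used in the original proof. For necessity, a set of initial states of positive measure is enough. A single initial state is enough when the tree exists, but not in general.

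## 1. Introduction

On a connected undirected network with positive scalar weights, the consensus protocol drives all agents to a common value (Olfati-Saber and Murray [4]). Altafini [1] allowed negative weights. He showed that structural balance decides whether the agents split into two groups with opposite values or all tend to zero.

Matrix weights change the picture, because a semi-definite edge constrains only part of the state. Trinh et al. [7] proved that a spanning tree of positive definite edges ensures consensus on an unsigned network. On signed networks, structural balance is neither sufficient for bipartite consensus (Pan et al. [5]) nor necessary (Su et al. [6]). Wang et al. [8] therefore introduced the non-trivial balancing set (NBS). Their characterization, Theorems 1–3 of [8], has three parts.

1. The NBSs correspond to the non-zero Laplacian null vectors whose blocks agree up to sign.
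2. Bipartite consensus implies that there is a unique NBS, and its null space contains the steady state of every agent.
3. If there is a spanning tree of definite edges, bipartite consensus is equivalent to the existence of a unique NBS, and without an NBS all states tend to zero.

The only earlier proof known to us is the one in [8]; the sequel by Wang et al. [9] quotes the three theorems from there. That proof uses a block decomposition of the incidence matrix, a lemma on balanced networks, a null space criterion imported from [6], a rank argument, and two lemmas on linear combinations of gauge-transformed vectors. Trivial consensus needs a further argument.

In this paper we prove all three parts without these tools. The second and third parts both follow from one assertion: *a single sign pattern fits every Laplacian null vector*. Bipartite consensus implies this assertion because finitely many proper subspaces have measure zero. A definite spanning tree implies it by prescribing the signs.

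Several ingredients are not ours. The edge equations of Lemma 1 are standard; see [5, 7, 8] and, for cellular sheaves, Hansen and Ghrist [2]. Substituting a signed vector into them, and solving them along a tree, both appear in [8]. The fact about subspaces is classical. Our contribution is the reduction to Lemma 2, which makes the remaining steps of [8] unnecessary.

Notation is fixed in §2, and §3 formulates the problem, including the quantifier on initial states. Balancing sets are recalled in §4. The three theorems are proved in §5, with the numbering of [8]. Examples follow in §6 and concluding remarks in §7.

## 2. Preliminaries

### 2.1. Notation

Let $Q\neq0$ be a real symmetric matrix that is positive or negative semi-definite; this includes definite matrices. We put $\operatorname{sgn}(Q)=1$ or $-1$ accordingly, and $|Q|=\operatorname{sgn}(Q)Q$. Diagonalizing $Q$ shows that $z^T|Q|z=0$ if and only if $Qz=0$.

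A vector $x\in\mathbb R^{nd}$ has blocks $x_1,\dots,x_n\in\mathbb R^d$. The set of *sign patterns* is
$$\Sigma=\{\sigma\in\{1,-1\}^n:\sigma_1=1\}.$$
Sign patterns correspond one-to-one to unordered bipartitions of $\{1,\dots,n\}$, with one part allowed to be empty. For $v\in\mathbb R^d$, the vector $\sigma\otimes v$ has blocks $\sigma_iv$. For a subspace $W\subset\mathbb R^d$ we write $\sigma\otimes W=\{\sigma\otimes v:v\in W\}$, and we set
$$\mathcal S_\sigma=\sigma\otimes\mathbb R^d.$$
Measure always means Lebesgue measure.

### 2.2. Graph Theory

A *matrix-weighted network* $\mathcal G$ is a simple undirected graph with node set $\mathcal V=\{1,\dots,n\}$ and edge set $\mathcal E$. Each edge $\{i,j\}$ carries a non-zero symmetric matrix $A_{ij}=A_{ji}\in\mathbb R^{d\times d}$ that is positive or negative semi-definite. Its sign is $s_{ij}=\operatorname{sgn}(A_{ij})$. A *positive-negative spanning tree* is a spanning tree whose weights are all definite.

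The Laplacian of $\mathcal G$ is the symmetric matrix $L$ defined by
$$(Lx)_i=\sum_{j:\{i,j\}\in\mathcal E}|A_{ij}|(x_i-s_{ij}x_j).$$

**Lemma 1.** *The matrix $L$ is positive semi-definite, and $Lx=0$ if and only if*
$$A_{ij}(x_i-s_{ij}x_j)=0\qquad\text{for all }\{i,j\}\in\mathcal E.\tag{1}$$

*Proof.* Adding the contributions of the two ends of each edge gives
$$x^TLx=\sum_{\{i,j\}\in\mathcal E}(x_i-s_{ij}x_j)^T|A_{ij}|(x_i-s_{ij}x_j).$$
Every term is non-negative. If $Lx=0$, every term vanishes, which gives (1). The converse is immediate from the definition of $L$. ∎

## 3. Problem Formulation and Motivation

Agent $i$ has state $x_i(t)\in\mathbb R^d$, and the network evolves by
$$\dot x(t)=-Lx(t).\tag{2}$$
Let $P$ be the orthogonal projection onto $\operatorname{null}(L)$. By Lemma 1 and the spectral theorem, $e^{-tL}\to P$. So every solution has a steady state, namely
$$\bar x=\lim_{t\to\infty}x(t)=Px(0).\tag{3}$$

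**Definition 1 (Bipartite consensus).** A solution of (2) is *bipartite* if $\bar x_i=\pm\bar x_j\neq0$ for all $i,j$. Equivalently, $\bar x$ is a non-zero vector of some $\mathcal S_\sigma$, where $\sigma$ may depend on the solution. The network *admits bipartite consensus* if almost every initial state gives a bipartite solution. It *admits trivial consensus* if every solution tends to $0$.

**Remark 1.** Some initial states must be excepted, since $\bar x=0$ whenever $x(0)\perp\operatorname{null}(L)$. Definition 3 of [8] is worded in terms of the existence of a bipartite solution. The proofs in [8], however, identify bipartite consensus with the criterion of Su et al. [6], quoted there as Lemma 2. In our notation it reads
$$\operatorname{null}(L)=\sigma\otimes W\quad\text{for some }\sigma\in\Sigma\text{ and some subspace }W\neq\{0\}.\tag{4}$$
We do not assume this criterion. Its equivalence with Definition 1 comes out of the proof (Remark 2). The one-solution reading is settled in §5.3.

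The motivating network of [8] already shows how the proof will go.

**Example 1** ([8, Example 1]). Take $n=5$ and $d=3$, with definite weights $A_{12}\prec0$, $A_{34}\succ0$, $A_{45}\prec0$ and singular weights $A_{23}\preceq0$, $A_{15}\succeq0$, $A_{24}\succeq0$. Their null spaces are
$$\operatorname{null}(A_{23})=\operatorname{null}(A_{15})=\operatorname{span}\{(1,1,0)^T\},\qquad \operatorname{null}(A_{24})=\operatorname{span}\{(0,1,0)^T\}.$$
Let $Lx=0$. On the definite edges, (1) gives $x_2=-x_1$ and $x_3=x_4=-x_5$. Then $x_1-x_5=x_4-x_2$ lies in $\operatorname{null}(A_{15})\cap\operatorname{null}(A_{24})=\{0\}$. Hence $\operatorname{null}(L)\subset\mathcal S_\sigma$ for $\sigma=(1,-1,-1,-1,1)$.

We shall see that such an inclusion determines both the NBSs and the steady states.

## 4. Balancing Set of Matrix-weighted Networks

A network is *structurally balanced* with respect to $\sigma$ if $s_{ij}=\sigma_i\sigma_j$ on every edge. The idea of restoring balance by negating edges goes back at least to Harary [3]. The following notions are those of [8], written in terms of sign patterns.

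**Definition 2 (Balancing set).** The *balancing set* of $\sigma\in\Sigma$ consists of the edges that must be negated to balance $\mathcal G$ with respect to $\sigma$:
$$\mathcal E^b(\sigma)=\{\{i,j\}\in\mathcal E:s_{ij}=-\sigma_i\sigma_j\}.$$
Its *null space* is
$$N_\sigma=\bigcap_{\{i,j\}\in\mathcal E^b(\sigma)}\operatorname{null}(A_{ij}),$$
with $N_\sigma=\mathbb R^d$ when $\mathcal E^b(\sigma)$ is empty.

**Definition 3 (Non-trivial balancing set).** The set $\mathcal E^b(\sigma)$ is an *NBS* if $N_\sigma\neq\{0\}$. The network has a *unique NBS* if this holds for exactly one $\sigma\in\Sigma$.

In [8], the pattern $\sigma$ is recorded by a gauge matrix $D=\pm\operatorname{diag}(\sigma)\otimes I_d$, called the division of the balancing set.

## 5. Main Results

### 5.1. General Networks

We first identify the null vectors with a given sign pattern.

**Theorem 1.** *For every $\sigma\in\Sigma$ and $v\in\mathbb R^d$,*
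$$\sigma\otimes v\in\operatorname{null}(L)\iff v\in N_\sigma.$$
*In particular, for a subspace $W\neq\{0\}$, we have $\sigma\otimes W\subset\operatorname{null}(L)$ if and only if $\mathcal E^b(\sigma)$ is an NBS with $W\subset N_\sigma$.*

*Proof.* For $x=\sigma\otimes v$, the vector $x_i-s_{ij}x_j=(\sigma_i-s_{ij}\sigma_j)v$ equals $2\sigma_iv$ on the edges of $\mathcal E^b(\sigma)$ and $0$ on all other edges. So (1) says exactly that $v\in N_\sigma$. ∎

Theorem 1 of [8] is the case $W=\operatorname{span}\{\Xi\}$, since $\operatorname{span}\{D(\mathbf 1_n\otimes\Xi)\}=\sigma\otimes W$.

The next lemma treats any network in which one pattern fits all null vectors.

**Lemma 2.** *Suppose that $\operatorname{null}(L)\subset\mathcal S_\sigma$ for some $\sigma\in\Sigma$. Then $\operatorname{null}(L)=\sigma\otimes N_\sigma$, and:*

*(a) if $N_\sigma\neq\{0\}$, then $\mathcal E^b(\sigma)$ is the unique NBS and the network admits bipartite consensus;*

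*(b) if $N_\sigma=\{0\}$, then there is no NBS and the network admits trivial consensus.*

*Proof.* The equality follows from Theorem 1. If $\tau\in\Sigma$ and $0\neq w\in N_\tau$, then $\tau\otimes w\in\operatorname{null}(L)$ by the same theorem, so $\tau\otimes w=\sigma\otimes v$ for some $v$. The first block gives $v=w$, and the other blocks give $\tau=\sigma$. Thus only $\sigma$ can give an NBS.

By (3), every steady state lies in $\sigma\otimes N_\sigma$, and it is zero exactly when $x(0)\in\operatorname{null}(L)^\perp$. In case (a) this subspace is proper, so it has measure zero. In case (b) it is the whole space. ∎

The necessary condition now follows.

**Theorem 2.** *Suppose that $\mathcal G$ admits bipartite consensus, or merely that a set of initial states of positive measure gives bipartite solutions. Then $\mathcal G$ has a unique NBS $\mathcal E^b(\sigma)$, and $\operatorname{null}(L)=\sigma\otimes N_\sigma$. In particular, every steady state satisfies $\bar x_i=\sigma_i\bar x_1\in N_\sigma$ for all $i\in\mathcal V$.*

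*Proof.* By (3), the initial states of bipartite solutions are covered by the finitely many subspaces
$$\{y\in\mathbb R^{nd}:Py\in\mathcal S_\sigma\},\qquad\sigma\in\Sigma.$$
Proper subspaces have measure zero, so one of these is $\mathbb R^{nd}$. For that $\sigma$ we have $\operatorname{null}(L)=\operatorname{range}(P)\subset\mathcal S_\sigma$. Some steady state is non-zero, so case (a) of Lemma 2 applies. ∎

**Remark 2.** Theorem 2 shows that bipartite consensus implies (4), and Lemma 2(a) gives the converse. Definition 1 therefore describes exactly the networks that the proofs in [8] treat as admitting bipartite consensus.

### 5.2. Networks with a Positive-negative Spanning Tree

A tree of definite edges supplies the hypothesis of Lemma 2 with no assumption on the dynamics.

**Theorem 3.** *If $\mathcal G$ has a positive-negative spanning tree, the following are equivalent:*

1. *$\mathcal G$ admits bipartite consensus;*
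2. *$\mathcal G$ has a unique NBS;*
3. *$\mathcal G$ has at least one NBS;*
4. *at least one solution of (2) is bipartite.*

*If such a network has no NBS, it admits trivial consensus.*

*Proof.* Let $\sigma_i$ be the product of the edge signs along the tree path from $1$ to $i$, with $\sigma_1=1$. Let $Lx=0$. The weight of a tree edge $\{i,j\}$ is invertible, so (1) gives $x_i=s_{ij}x_j$. Hence $x=\sigma\otimes x_1$, and Lemma 2 applies. In case (a), all four statements hold. In case (b), all four fail and the network admits trivial consensus. ∎

Theorem 3 of [8] consists of the equivalence of statements 1 and 2 together with the last sentence. That a definite spanning tree allows at most one NBS was also observed in the proof of [9, Lemma 3.2].

### 5.3. A Counter Example and the One-solution Reading

Suppose that bipartite consensus is instead taken to mean that at least one solution is bipartite. Theorem 1 does not involve the dynamics, and Theorem 3 covers this reading through statement 4.

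The existence part of Theorem 2 also survives. A bipartite steady state $\bar x=\sigma\otimes v$ is a null vector of $L$ with $v\neq0$. By Theorem 1, $\mathcal E^b(\sigma)$ is then an NBS and $\bar x_i\in N_\sigma$ for all $i$. Uniqueness, however, is false under this reading.

**Example 2.** Take the path on three nodes with $A_{12}=A_{23}=\operatorname{diag}(1,0)$, and let $u=(0,1)^T$. The constant solution with blocks $u,-u,u$ is bipartite. Both weights annihilate $u$, so $u\in N_\sigma$ for all four sign patterns. There are thus four distinct NBSs, and the null space of each contains the steady states of this solution.

Theorem 2 of [8] must therefore be understood through (4), as it is in its original proof.

## 6. Worked Examples

In Example 1, the only edge with $s_{ij}=-\sigma_i\sigma_j$ is $\{2,3\}$. By Lemma 2, this edge forms the unique NBS. The network admits bipartite consensus between $\{1,5\}$ and $\{2,3,4\}$, and each agent converges to a multiple of $(1,1,0)^T$. This proves the behaviour simulated in [8], although the network has no positive-negative spanning tree.

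For trivial consensus, take the complete graph on four nodes with $A_{12}=A_{13}=A_{14}=I_3$ and
$$A_{23}=-\operatorname{diag}(1,0,0),\qquad A_{24}=-\operatorname{diag}(0,1,0),\qquad A_{34}=-\operatorname{diag}(0,0,1).$$
The star at node $1$ gives $\sigma=(1,1,1,1)$. Its balancing set consists of the three negative edges, so $N_\sigma=\{0\}$ and all solutions tend to zero.

The argument for trivial consensus in [8] selects two balancing edges whose null spaces meet only in $0$. This network has no such pair, since any two of the three null spaces share a line. Lemma 2 uses the full intersection and does not need that step.

## 7. Concluding Remarks

The balancing set characterization rests on the identity $\operatorname{null}(L)\cap\mathcal S_\sigma=\sigma\otimes N_\sigma$ and on the inclusion $\operatorname{null}(L)\subset\mathcal S_\sigma$. The identity holds for every sign pattern, by substitution in the edge equations. The inclusion holds for some pattern whenever the network admits bipartite consensus or has a positive-negative spanning tree.

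We have not treated the supplementary conditions on semi-definite paths in [8, Theorem 4] and [9]. By Lemma 2, any condition that yields the inclusion also makes bipartite consensus equivalent to the existence of an NBS.
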